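\documentclass{amsproc}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf The cost of boundary control on trees:\\
Steklov eigenvalues and a critical density contrast}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\footnotesize{\bf Abstract} We estimate the energy of
Dirichlet controls on a finite tree with $m$ boundary vertices, at
most one of which is uncontrolled. For homogeneous strings whose
impedances satisfy the polygon inequality at each junction, the
reciprocal cost of controlling waves in time $T$ lies between
$\sigma_0(T-2d)$ and $\sigma_0T$. Here $d$ is the optical diameter and
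$\sigma_0$ is the least positive Steklov eigenvalue. For other
homogeneous strings with rationally independent optical lengths, the
same holds with another explicit constant. Among trees of homogeneous
strings with $d=1$, densities in $[1,\kappa]$ and no vertices of degree
two, the largest cost has the exact order
$m^{\max\{1,\,\log_2\kappa-1\}}$ for the wave equation (in fixed time
$T\geqslant2$) and the Schr\"odinger equation, and the exact order $m$
for the heat equation. In this class, waves can be controlled with
bounded energy per boundary vertex if and only if $\kappa\leqslant4$.

}

\vskip2mm \noindent{\footnotesize{\bf Classification Numbers}}:
\quad 93B05, 93B07, 35R02, 35L05, 34B45

\section{Introduction.}

A tree of vibrating strings can be steered to any state from all, or
all but one, of its boundary vertices. For homogeneous strings this
was shown by energy estimates by Schmidt \cite{S} and by Lagnese,
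Leugering and Schmidt \cite{LLS}. Avdonin and Ivanov
\cite[Ch.~VII]{AI} treated stars of non-homogeneous strings. Avdonin
and Mikhaylov \cite{AM}, building on work of Belishev and Vakulenko
\cite{BV}, covered all trees with $C^1$ densities and deduced the
controllability of the heat and Schr\"odinger equations. When the whole
boundary is used, their control time is the optical diameter, however
many edges the tree has. Later Avdonin and Zhao \cite{AZ} obtained a
control time from a decomposition of the tree into paths, and Ammari,
Duca, Joly and Le Balc'h \cite{ADJL} found a geometric control
condition for graphs.

These theorems leave open how large the controls must be. The usual
proof passes from vertex to vertex and loses a constant factor at each
step (see \cite{ADJL,DZ}). We know of no earlier sharp estimate of the
dependence of the cost on the tree. Two results are close in spirit.
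Colin de Verdi\`ere and Truc \cite{CT} proved that trees with leads
have a resonance-free strip, whose width they obtained by compactness
and computed in simple examples. Humbert, Privat and Tr\'elat
\cite{HPT} described the large time behavior of the observability
constant on a closed manifold.

In this paper we show how far the theorems of \cite{AM} can be made
uniform in the tree. We prove a lower and an upper bound for the cost
of controlling waves on every tree allowed in \cite{AM}. For
homogeneous strings, under either a polygon condition on the
impedances or rational independence of the optical lengths, the two
bounds differ only by a time shift of at most twice the diameter.
Under the polygon condition their common constant is a Steklov
eigenvalue and does not depend on the densities. We then find the
worst trees of homogeneous strings without vertices of degree two. The
cost grows as a power of the number of boundary vertices, and the
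exponent starts to increase when the ratio of densities passes $4$.
The Schr\"odinger equation has the same exponent. The heat equation
has no such transition, so the passage from waves to heat used in
\cite{AM} does not give the right cost.

Sidewise energy estimates and multipliers on networks are classical
\cite{DZ,LLS,S}. Our main point is to construct a multiplier that
loses nothing, together with the waves for which it is exact. We also
use the torus of phases of a quantum graph \cite{BG,C}, a branching
version of the quarter-wave mirror of optics (compare \cite{CZ}), and
transmutation \cite{R,M,EZ}.

We do not study the minimal control time or the rate of blow-up in
short time. We also do not claim that our bounds are optimal in their
dependence on the variation of the density along the edges.

\section{Statement of the problems and main results.}

Let $\Omega$ be a finite compact metric tree with boundary
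$\Gamma=\{\gamma_1,\ldots,\gamma_m\}$. The density $\rho$ is positive
and of class $C^1$ on each closed edge. We call $z=\sqrt\rho$ the
impedance, and $\int_\pi z\,dx$ the optical length of a path $\pi$. Let
$d$ be the optical diameter and $d_1$ the largest optical distance
from $\gamma_1$. The controls act on a set $\Sigma\subset\Gamma$, and
we treat two cases together:
\begin{align*}
&\Sigma=\Gamma, && T_0=d, && R=d;\\
&\Sigma=\Gamma\setminus\{\gamma_1\}, && T_0=2d_1, && R=d_1.
\end{align*}
Here $T_0$ is the control time of \cite{AM}. Put
\[
V=\max_\pi\int_\pi\frac{|\rho'|}{\rho}\,dx,
\]
where $\pi$ runs over simple paths and jumps at vertices are not
counted. The strings are {\it homogeneous} if $V=0$. The limit of a
function $a$ at a vertex $v$ along an edge $e$ is written $a_e(v)$.
The {\it polygon condition} is
\begin{equation}\label{P}
z_e(v)\leqslant\sum_{e'\ni v,\ e'\ne e}z_{e'}(v)
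\quad\text{for all interior vertices $v$ and edges $e\ni v$}.
\end{equation}
It is satisfied at $v$ if $\rho$ is continuous there. It is also
satisfied if $v$ has degree at least three and the densities at $v$
differ by a factor of at most $4$.

\subsection{Spectral problems.}

Let $\partial$ denote the derivative along an edge toward a vertex.
Let $A=-\rho^{-1}d^2/dx^2$ in $\mathcal H=L_2(\Omega,\rho\,dx)$, with
the Dirichlet condition on $\Gamma$, and with continuity and the
Kirchhoff condition $\sum_{e\ni v}\partial\phi_e(v)=0$ at interior
vertices. We denote its eigenvalues by $\lambda_k=\omega_k^2$, choose
real orthonormal eigenfunctions $\phi_k$, and set
\[
\alpha_k=\bigl(\omega_k^{-1}\partial\phi_k(\gamma)\bigr)_{\gamma\in\Sigma}.
\]
The space $\mathcal H_{-1}$ has the norm
$\|\sum c_k\phi_k\|_{-1}^2=\sum|c_k|^2/\lambda_k$.

Given $g\in\mathbb R^\Sigma$, let $h$ be linear on the edges, satisfy
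the same interior conditions, equal $g$ on $\Sigma$ and vanish on
$\Gamma\setminus\Sigma$. Define $\Lambda g=\partial h|_\Sigma$. The
matrix $\Lambda$ is symmetric and
$(\Lambda g,g)=\int_\Omega h'^2dx$. Its least positive eigenvalue
$\sigma_0$ is the {\it first Steklov eigenvalue}. It does not involve
$\rho$.

\begin{definition}
A pattern is a function $a\geqslant0$, not identically zero, which is
a constant multiple of $\sqrt z$ on each edge and satisfies one of the
following conditions at each interior vertex $v$:
\begin{itemize}
\item[(N)] $\sum_{e\ni v}\pm a_e(v)=0$ for some choice of signs;
\item[(A)] $a_e(v)/z_e(v)$ is the same for all $e\ni v$.
\end{itemize}
A pattern is nodal if {\rm(N)} holds at all interior vertices.
\end{definition}

These are the relations between the amplitudes of a standing wave
with a node or an antinode at $v$. Set
\[
Q(a)=\frac{\sum_{\gamma\in\Sigma}a(\gamma)^2}{\int_\Omega a^2\,dx},
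\qquad \mu=\min_{\text{patterns}}Q,\qquad
\sigma=\min_{\text{nodal patterns}}Q.
\]
The minima exist by compactness. If all but one of the numbers
$a_e(v)$ at an interior vertex vanish, so does the last. Hence no
pattern vanishes on all of $\Sigma$, and $0<\mu\leqslant\sigma$.

For homogeneous strings $\sigma=\sigma_0$. Indeed, all signs in (N)
at a given vertex may be reversed. Since there are no cycles, we can
arrange that the two ends of each edge carry opposite signs. The
nodal patterns are therefore exactly the nonzero functions $|h'|$,
and $Q(|h'|)=|\Lambda g|^2/(\Lambda g,g)$.

\subsection{The wave equation.}

Consider
\[
\rho u_{tt}-u_{xx}=0,\qquad u|_\Sigma=f,\qquad
u|_{\Gamma\setminus\Sigma}=0,\qquad u|_{t=0}=u_t|_{t=0}=0,
\]
with the above interior conditions and
$f\in L_2([0,T];\mathbb C^\Sigma)$. The {\it cost} $C_w(T)$ is the
least $C\leqslant\infty$ such that every state of norm one in
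$\mathcal H\times\mathcal H_{-1}$ is reached at time $T$ with
$\|f\|^2\leqslant C$. The {\it cost per vertex} $C_w^\infty(T)$ is
defined in the same way, with $\max_\gamma\|f(\gamma,\cdot)\|^2$ in
place of $\|f\|^2$.

\begin{theorem}\label{T1}
For every tree and every $T>0$,
\begin{equation}\label{main}
e^{-V/2}\,\mu\,(T-2R)\leqslant\frac1{C_w(T)}\leqslant\sigma T.
\end{equation}
If \eqref{P} holds, then $\mu=\sigma$. If the optical lengths of the
edges are linearly independent over $\mathbb Q$, then $\sigma$ may be
replaced by $\mu$ in \eqref{main}, whether or not \eqref{P} holds.
\end{theorem}

\begin{corollary}
For homogeneous strings satisfying \eqref{P}, with arbitrary lengths,
\[
\sigma_0(T-2R)\leqslant 1/C_w(T)\leqslant\sigma_0T.
\]
\end{corollary}

Upper bounds for Steklov eigenvalues thus become lower bounds for the
cost. For example, let $\Sigma=\Gamma$, and let the tree have at least
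two edges, all of length one, and degrees at most $\Delta$. He and Hua
\cite[Theorem~1.1]{HH} proved that $\sigma_0\leqslant4(\Delta-1)/m$. So
$TC_w(T)\geqslant m/(4\Delta-4)$ on every such tree of homogeneous
strings.

The next estimate holds in the time $T_0$ itself. For
$\kappa\geqslant1$ put
\[
\theta(\kappa)=\max\{1,\ \log_2\kappa-1\}.
\]

\begin{theorem}\label{T2}
Suppose that $\Omega$ has no vertices of degree two and that the
densities at each vertex differ by a factor of at most $\kappa$. Then,
with $\theta=\theta(\kappa)$,
\[
C_w(T_0)\leqslant\frac{e^V}{2\min z}\,(m-1)^{\theta},\qquad
C_w^\infty(T_0)\leqslant\frac{e^V}{2\min z}\,(m-1)^{\theta-1}.
\]
The same inequalities hold with $\theta=1$ on every tree satisfying
\eqref{P}.
\end{theorem}

Let $\mathcal T(m,\kappa)$ be the class of trees of homogeneous strings
with $m$ boundary vertices, no vertices of degree two,
$1\leqslant\rho\leqslant\kappa$ and $d=1$.

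\begin{theorem}\label{T3}
{\rm(i)} Let $m\geqslant6$, $\kappa\geqslant1$ and
$\theta=\theta(\kappa)$. Some tree in $\mathcal T(m,\kappa)$ has an
eigenfunction with $|\alpha_k|^2\leqslant8^{1+\theta}m^{-\theta}$. On
this tree, for both choices of $\Sigma$ and all $T>0$,
\[
TC_w(T)\geqslant8^{-1-\theta}m^\theta,\qquad
TC_w^\infty(T)\geqslant8^{-1-\theta}m^{\theta-1}.
\]
{\rm(ii)} Let $\Sigma=\Gamma$, $m\geqslant3$ and $1\leqslant T<2$. The
supremum of $C_w(T)$ over $\mathcal T(m,1)$ equals $(m-1)/2$. It is
approached by stars with $\sigma_0\geqslant1$.
\end{theorem}

Thus for $\kappa\leqslant4$ the energy $1/2$ per vertex suffices
throughout $\mathcal T(m,\kappa)$, for all $m$. For $\kappa>4$ no bound
independent of $m$ holds in any fixed time. Part (ii) also shows that,
for $\Sigma=\Gamma$, the shift $2d$ in \eqref{main} cannot be replaced
by $cd$ with $c<2$, although the system is controllable in time $d$.

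\subsection{The Schr\"odinger and heat equations.}

Consider the equations $\rho u_t+iu_{xx}=0$ and $\rho u_t-u_{xx}=0$
with the same vertex conditions. Their costs $C_s(\tau)$ and
$C_h(\tau)$ are the least $C$ such that every initial state of norm one
in $\mathcal H_{-1}$ is brought to zero at time $\tau$ with
$\|f\|^2\leqslant C$. In the next two theorems,
$M:[0,\infty)\to(0,\infty)$ is a universal nondecreasing function,
given by \eqref{M}.

\begin{theorem}\label{T4}
For every tree and all $T,\tau>0$,
\begin{equation}\label{trans}
\tau C_s(\tau)\leqslant M(T^2/\tau)\,TC_w(T).
\end{equation}
In particular, $\tau C_s(\tau)\leqslant3e^{V/2}M(9R^2/\tau)/\mu$. If the
optical lengths are linearly independent over $\mathbb Q$, then
$\tau C_s(\tau)\geqslant1/(2\mu)$. For fixed $\tau$ and $\kappa$, the
supremum of $C_s(\tau)$ over $\mathcal T(m,\kappa)$ has the exact order
$m^{\theta(\kappa)}$ as $m\to\infty$.
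\end{theorem}

\begin{theorem}\label{T5}
Let $D$ be the diameter of $\Omega$ in the metric $|dx|$. For every
tree and every $\tau>0$,
\begin{equation}\label{heat}
\tau C_h(\tau)\leqslant\frac{M(D^2\max\rho/\tau)}{\sigma_0},
\qquad\frac1{\sigma_0}\leqslant(m-1)D.
\end{equation}
For fixed $\tau$ and $\kappa$, the supremum of $C_h(\tau)$ over
$\mathcal T(m,\kappa)$ has the exact order $m$ as $m\to\infty$.
\end{theorem}

\section{Auxiliary results.}

We first recall the standard dual description of the costs, which
follows from the moment equalities of \cite[Secs.~4--6]{AM}. Consider
finite sums
\begin{equation}\label{w}
w=\sum\omega_k^{-1}(c_k\cos\omega_kt+c_k'\sin\omega_kt)\,\phi_k.
\end{equation}
Their energy is
$E(w)=\int_\Omega(\rho|w_t|^2+|w_x|^2)\,dx=\sum(|c_k|^2+|c_k'|^2)$.
The costs are the best constants in
\begin{gather}
E(w)\leqslant C_w(T)\sum_{\gamma\in\Sigma}\|\partial w(\gamma,\cdot)\|^2,
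\qquad
E(w)\leqslant C_w^\infty(T)
\Bigl(\sum_{\gamma\in\Sigma}\|\partial w(\gamma,\cdot)\|\Bigr)^2,
\label{ow}\\
\sum|c_k|^2\leqslant C_s(\tau)\int_{-\tau/2}^{\tau/2}
\Bigl|\sum c_k\alpha_ke^{i\lambda_kt}\Bigr|^2dt,\label{os}\\
\sum|c_k|^2e^{-2\lambda_k\tau}\leqslant C_h(\tau)\int_0^\tau
\Bigl|\sum c_k\alpha_ke^{-\lambda_kt}\Bigr|^2dt.\label{oh}
\end{gather}
The norms in \eqref{ow} are taken in $L_2$ on any interval of length
$T$. They are bounded by a constant times $E(w)^{1/2}$ (hidden
regularity, see \cite[Sec.~6]{AM}), so \eqref{ow} extends to all
solutions of finite energy. Testing with one eigenfunction, for waves
with $w=e^{i\omega_kt}\phi_k$, gives
\begin{equation}\label{one}
TC_w(T)\geqslant\frac2{|\alpha_k|^2},\qquad
\tau C_s(\tau)\geqslant\frac1{|\alpha_k|^2},\qquad
\tau C_h(\tau)\geqslant\frac{e^{-2\lambda_k\tau}}{|\alpha_k|^2}.
\end{equation}
Any real eigenfunction can be normalized and included in the basis.
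Since $\int\phi_k'^2=\lambda_k\int\rho\phi_k^2$, we have
\begin{equation}\label{aQ}
|\alpha_k|^2=2Q\Bigl(\sqrt{\phi_k'^2+\lambda_k\rho\phi_k^2}\Bigr).
\end{equation}

A {\it root} is a point $\zeta\in\Omega$, which we then regard as a
vertex. Coordinates increase away from the root. At an interior vertex
$v\ne\zeta$, the index $0$ marks the limit along the edge leading to
the root, and $j=1,\ldots,n$ mark the limits along the other edges. For
a function $P$ of class $C^1$ on the closed edges,
\begin{equation}\label{parts}
\int_\Omega P'\,dx=\sum_{\gamma\in\Gamma\setminus\{\zeta\}}P(\gamma)
+\sum_{v\notin\Gamma\cup\{\zeta\}}\Bigl(P_0-\sum_{j=1}^nP_j\Bigr)
-\sum_{e\ni\zeta}P_e(\zeta).
\end{equation}
A {\it branch} at a point $\xi$ is a component of
$\Omega\setminus\{\xi\}$.

We now construct the multiplier. Its root need not be the optical
center. It plays a role similar to that of Fiedler's characteristic
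point of a tree \cite{F}.

\begin{proposition}\label{mult}
Let $s>1/\mu$, or let \eqref{P} hold and $s>1/\sigma$. Then there are a
root $\zeta$ with $\Gamma\setminus\{\zeta\}\subset\Sigma$ and a
function $q$, positive with all its one-sided limits away from
$\zeta$, such that
\begin{gather}
(zq)'=z\ \text{ on the edges},\qquad
q=s\ \text{ on }\Gamma\setminus\{\zeta\},\label{q1}\\
q_0=\min\Bigl\{\Bigl(\sum_{j=1}^n\frac1{q_j}\Bigr)^{-1},\
\frac1{\rho_0}\sum_{j=1}^n\rho_jq_j\Bigr\}
\ \text{ at interior vertices }v\ne\zeta.\label{q2}
\end{gather}
\end{proposition}

\begin{proof}
For a given root, \eqref{q1} and \eqref{q2} determine $q$ from the
boundary inward, as long as it stays positive. The values on a branch
are the same for all roots outside it, and \eqref{q2} preserves
positivity. So if the construction fails for a root $\zeta$, there are
a point $\xi\ne\zeta$ and a branch $B\not\ni\zeta$ at $\xi$ such that
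$q$ is positive on $B$ and tends to $0$ at $\xi$. We call such a branch
critical. Note that $\xi\notin\Gamma$.

On a critical branch we define $a>0$ by moving away from $\xi$. On each
edge it is proportional to $\sqrt z$. At a vertex we put
$a_j=a_0q_0/q_j$ if the first term in \eqref{q2} is the minimum, and
$a_j=a_0z_j/z_0$ otherwise. Then (N) holds in the first case and (A) in
the second. In both cases $q_0a_0^2=\sum q_ja_j^2$. Since
$(qa^2)'=a^2$, integration over $B$ gives
\begin{equation}\label{crit}
\int_Ba^2\,dx=s\sum_{\gamma\in\Gamma\cap B}a(\gamma)^2.
\end{equation}
If \eqref{P} holds, only the first case occurs, because
\[
\rho_0\leqslant\Bigl(\sum z_j\Bigr)^2
\leqslant\Bigl(\sum\rho_jq_j\Bigr)\Bigl(\sum1/q_j\Bigr).
\]

Try the root $\gamma_1$, and suppose that this fails with a critical
branch $B$ at $\xi$. If $\gamma_1\notin\Sigma$, continue $a$ along the
path from $\xi$ to $\gamma_1$, continuously and proportionally to
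$\sqrt z$ on each edge. Put $a=0$ elsewhere. Then (N) holds at all
interior vertices outside $B$. By \eqref{crit} we have a pattern with
$Q(a)\leqslant1/s$, which is nodal under \eqref{P}. This contradicts the
choice of $s$.

If $\Sigma=\Gamma$, try the root $\xi$. Should this fail too, there is
a critical branch $B'\not\ni\xi$ at a point $\xi'\ne\xi$. Since $q$ is
positive on $B$, we have $\xi'\notin B$. Hence $B$ and $B'$ are
disjoint, and the path from $\xi$ to $\xi'$ meets neither. Continue $a$
along this path as before, then into $B'$ by the construction above,
and put $a=0$ elsewhere. Formula \eqref{crit} for $B$ and $B'$ gives
the same contradiction.
\end{proof}

We say that a function $F\geqslant0$ on a rooted tree has the {\it
junction property} if at each interior vertex $v\ne\zeta$ there are
numbers $U,J_0,\ldots,J_n\geqslant0$ with
\begin{equation}\label{junc}
F_j=\rho_jU^2+J_j^2\quad(0\leqslant j\leqslant n),\qquad
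J_0\leqslant J_1+\ldots+J_n.
\end{equation}

\begin{proposition}\label{key}
Let $s$ and $\zeta$ be as in Proposition \ref{mult}. Suppose that $F$
is $C^1$ on the closed edges and has the junction property, and that
$F/z$ is nondecreasing on each edge. Then
\[
\int_\Omega F\,dx\leqslant s\sum_{\gamma\in\Gamma\setminus\{\zeta\}}F(\gamma).
\]
\end{proposition}

\begin{proof}
We have $(qF)'=(zq\cdot F/z)'\geqslant F$. By \eqref{q2},
$q_0\rho_0\leqslant\sum q_j\rho_j$ and
\[
q_0J_0^2\leqslant q_0\Bigl(\sum1/q_j\Bigr)\sum q_jJ_j^2
\leqslant\sum q_jJ_j^2.
\]
Thus $q_0F_0\leqslant\sum q_jF_j$. It remains to apply \eqref{parts}
to $qF$.
\end{proof}

Now fix any root, a sum \eqref{w} and $t_0\geqslant0$. Let $r(x)$ be
the optical distance from the root, and put
\begin{gather}
F(x)=\int_{|t|<t_0+r(x)}(\rho|w_t|^2+|w_x|^2)\,dt,\label{F}\\
G(x)=|zw_t+w_x|^2\bigl(x,t_0+r(x)\bigr)
+|zw_t-w_x|^2\bigl(x,-t_0-r(x)\bigr).\notag
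\end{gather}
We shall also use the weight $\eta(x)=\exp\int_\zeta^x|\rho'|/\rho$. It
is continuous on $\Omega$, and $1\leqslant\eta\leqslant e^V$.

\begin{proposition}\label{side}
The function \eqref{F} has the junction property, and on each edge
\[
(\eta^{1/2}F/z)'\geqslant0,\qquad(\eta F)'\geqslant zG.
\]
If $t_0=0$, then $\int_\Omega G\,dx=2E(w)$.
\end{proposition}

\begin{proof}
In \eqref{junc} take for $U$ and $J_j$ the norms of $w_t$ and $(w_x)_j$
in $L_2$ on $|t|<t_0+r(v)$. The inequality follows from
$(w_x)_0=\sum(w_x)_j$.

Write $\mathcal E=\rho|w_t|^2+|w_x|^2$ and
$\mathcal P=2\re(\overline{w_t}w_x)$. The wave equation gives
$\mathcal E_t=\mathcal P_x$ and
$\mathcal E_x=\rho\mathcal P_t+\rho'|w_t|^2$. Hence
\[
F'=zG+\frac{\rho'}\rho\int\rho|w_t|^2dt,\qquad
\Bigl(\frac Fz\Bigr)'=G+\frac{\rho'}{2\rho z}\int(\rho|w_t|^2-|w_x|^2)\,dt.
\]
Both integrals are over $|t|<t_0+r(x)$ and are at most $F$ in modulus.
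This proves the two inequalities.

For $t_0=0$ let
$P(x)=\int_{|t|<r(x)}\mathcal P\operatorname{sgn}t\,dt$. Then
$P'=G-2\mathcal E(x,0)$. Moreover, $P$ vanishes on $\Gamma$ and at
$\zeta$, and $P_0=\sum P_j$. So $\int_\Omega P'=0$ by \eqref{parts}.
\end{proof}

\section{Proof of Theorem \ref{T1}.}

For the left inequality in \eqref{main} we may assume $T>2R$. Take
$s>1/\mu$, the root of Proposition \ref{mult}, and $t_0=T/2-R$. Then
$r\leqslant R$, since $\zeta=\gamma_1$ when $\gamma_1\notin\Sigma$. By
Proposition \ref{side}, we can apply Proposition \ref{key} to
$\eta^{1/2}F$. As $w_t=0$ on $\Gamma$, we obtain
\[
2t_0E(w)\leqslant\int_\Omega\eta^{1/2}F\,dx\leqslant
se^{V/2}\sum_{\gamma\in\Sigma}\int_{-T/2}^{T/2}|\partial w(\gamma,t)|^2dt.
\]
Letting $s\to1/\mu$ proves the inequality.

The square of any pattern satisfies the hypotheses of Proposition
\ref{key}, with $U=0$ in case (N) and all $J_j=0$ in case (A). Under
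\eqref{P} this gives $\mu\geqslant1/s$ for every $s>1/\sigma$. Hence
$\mu=\sigma$.

The lower bounds for the cost require waves that imitate a given
pattern. Orient the edges away from $\gamma_1$ and denote their optical
lengths by $\ell_e$. For a real solution of
$\psi''+\omega^2\rho\psi=0$ on an edge with initial point $0$, put
\[
Z=z^{-1/2}(\psi'+iz\omega\psi),\qquad\text{so that}\quad
z|Z|^2=\psi'^2+\omega^2\rho\psi^2.
\]
Let $y(x)=\int_0^xz$ and $Y=e^{-i\omega y}Z$. Differentiation gives
\[
Y'=-L'\,\overline Y,\qquad L(x)=\int_0^x\frac{z'}{2z}\,e^{-2i\omega y}.
\]
By Gronwall's inequality, $|Y(x)|$ and $|Y(0)|$ are comparable,
uniformly in $\omega$. By the Riemann--Lebesgue lemma, $L\to0$
uniformly as $\omega\to\infty$. Integration by parts now yields,
uniformly on the edge,
\begin{equation}\label{wkb}
Z(x)=e^{i\omega y(x)}Z(0)+o(1)\,|Z(0)|.
\end{equation}

By {\it vertex data} $X$ we mean real numbers $U_v$ at the vertices and
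$J_{e,v}$ at the ends of the edges, such that $U=0$ on $\Gamma$ and
$J_0=\sum J_j$ at interior vertices. They stand for the values of
$\omega\psi$ and $\psi'$. Put
$Z_{e,v}=z_e(v)^{-1/2}(J_{e,v}+iz_e(v)U_v)$. Given phases
$\vartheta=(\vartheta_e)$, let $\mathcal X(\vartheta)$ be the real
vector space of data such that
\[
Z_{e,v'}=e^{i\vartheta_e}Z_{e,v}
\quad\text{for every edge $e$, running from $v$ to $v'$}.
\]
The amplitude of $X\in\mathcal X(\vartheta)$ is the function $a_X$
equal to $|Z_{e,v}|\sqrt z$ on $e$.

Every pattern $a$ is an amplitude. In case (N), and on $\Gamma$, take
$U_v=0$ and $J_{e,v}=\pm a_e(v)$. In case (A) take $U_v=a_e(v)/z_e(v)$
and $J_{e,v}=0$. Then $|Z|$ is the same at both ends of each edge, so
suitable phases exist. For a nodal pattern we can choose the signs
successively, starting from $\gamma_1$, so that $\vartheta=0$.

\begin{proposition}\label{quasi}
Let $X\in\mathcal X(\vartheta)$, and let $\omega\to\infty$ along a
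sequence with $e^{i\omega\ell_e}\to e^{i\vartheta_e}$ for all $e$. Then
there are real functions $\psi=\psi_\omega$ in the domain of $A$ such
that
\[
\|(A-\omega^2)\psi\|_{\mathcal H}\to0,\qquad
\psi'^2+\omega^2\rho\psi^2\to a_X^2\ \text{ uniformly}.
\]
\end{proposition}

\begin{proof}
On an edge from $v$ to $v'$, let $\psi_-$ and $\psi_+$ be the exact
solutions with the data prescribed by $X$ at $v$ and at $v'$,
respectively. By \eqref{wkb}, the function $Z$ of $\psi_--\psi_+$ tends
to zero at $v'$, and therefore uniformly on the edge. Put
$\psi=\chi\psi_-+(1-\chi)\psi_+$, where $\chi$ is a fixed smooth
function equal to $1$ near $v$ and to $0$ near $v'$. The vertex
conditions hold exactly, and
\[
\psi''+\omega^2\rho\psi=2\chi'(\psi_--\psi_+)'+\chi''(\psi_--\psi_+)\to0.
\]
The second assertion follows from \eqref{wkb}.
\end{proof}

Let $a$ be a nodal pattern with $Q(a)=\sigma$. Dirichlet's approximation
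theorem provides a sequence of $\omega$ for $\vartheta=0$. Let $w$ solve
$w_{tt}+Aw=0$ with the initial data $\{\psi,i\omega\psi\}$. Then
$E(w)\to\int a^2$. The difference $w-e^{i\omega t}\psi$ has zero initial
data and a source tending to zero in $L_1([0,T];\mathcal H)$. By
Duhamel's formula and hidden regularity, its boundary derivative tends
to zero in $L_2$. Thus
\[
\sum_{\gamma\in\Sigma}\|\partial w(\gamma,\cdot)\|^2\to
T\sum_{\gamma\in\Sigma}a(\gamma)^2,
\]
and \eqref{ow} gives $1/C_w(T)\leqslant\sigma T$.

The last assertion of the theorem follows from \eqref{one} and the next
statement.

\begin{proposition}\label{eig}
If the $\ell_e$ are linearly independent over $\mathbb Q$, then
$\inf_k|\alpha_k|^2\leqslant2\mu$.
\end{proposition}

\begin{proof}
Start with data whose amplitude $a$ is a minimizing pattern. We perturb
them, moving away from $\gamma_1$. On the first edge choose a positive
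amplitude close to $a$. Suppose that we arrive at an interior vertex
$v$ with an amplitude $\tilde a_0>0$ close to $a_0$. If $a_0>0$, replace
$U_v$ by a nearby nonzero number. Then multiply all data at $v$ by the
factor, close to one, that makes $J_0^2+\rho_0U_v^2=\tilde a_0^2$. If
$a_0=0$, then $U_v=J_0=0$, and we only change $U_v$ to $\tilde a_0/z_0$.
In both cases the amplitudes on the following edges are positive and
close to the old ones. At boundary vertices only $|J|$ has to be
adjusted. We obtain phases $\vartheta$ and $X\in\mathcal X(\vartheta)$
such that $a_X>0$, $U_v\ne0$ at all interior vertices, and $Q(a_X)$ is
as close to $\mu$ as we wish.

We claim that $X$ spans $\mathcal X(\vartheta)$. For another element
$X^*$, the quantity $W=\im(Z\overline{Z^*})=UJ^*-U^*J$ is the same at
both ends of each edge. It vanishes on $\Gamma$ and satisfies
$W_0=\sum W_j$, so it vanishes everywhere. Hence $Z^*=c_eZ$ at both ends
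of $e$, with $c_e$ real. At an interior vertex $U_v^*=c_eU_v$ for all
$e\ni v$. Therefore all the $c_e$ coincide.

By Kronecker's theorem, Proposition \ref{quasi} applies to $X$. Since
\[
\int_\Omega\psi'^2dx-\omega^2\|\psi\|_{\mathcal H}^2
=((A-\omega^2)\psi,\psi)_{\mathcal H}\to0,
\]
we have $\omega^2\|\psi\|_{\mathcal H}^2\to\frac12\int a_X^2>0$. So the
distance from $\omega^2$ to the spectrum is $o(\omega)$. In other words,
$\omega_k-\omega\to0$ for suitable $k=k(\omega)$. Normalize the vertex
data $(\omega_k\phi_k,\phi_k')$ to Euclidean length one. By \eqref{wkb},
a subsequence converges to a nonzero element of
$\mathcal X(\vartheta)$, that is, to a multiple of $X$. By \eqref{aQ}
and \eqref{wkb}, $|\alpha_k|^2\to2Q(a_X)$ along this subsequence.
\end{proof}

This proves Theorem \ref{T1}. It also quantifies the basis property of
vector exponentials found in \cite{AM}.

\begin{corollary}
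For homogeneous strings and all finite sequences $c_k^\pm$,
\[
\int_0^T\Bigl|\sum_{k,\pm}c_k^\pm\alpha_ke^{\pm i\omega_kt}\Bigr|^2dt
\geqslant2\mu(T-2R)\sum_{k,\pm}|c_k^\pm|^2.
\]
Consequently $\inf_k|\alpha_k|^2\geqslant2\mu$, with equality if the
optical lengths are linearly independent over $\mathbb Q$. Under
\eqref{P} one has $\mu=\sigma_0$.
\end{corollary}

\section{Proofs of Theorems \ref{T2} and \ref{T3}.}

We begin with Theorem \ref{T2}. Put $\beta=1/(1+\theta)\leqslant1/2$,
and for a vector $y$ with nonnegative entries let
$N(y)=(\sum y_j^\beta)^{1/\beta}$. The reverse Minkowski inequality and
the monotonicity of $\ell_p$ norms give
\[
N(y+y')\geqslant N(y)+N(y'),\qquad
N(y)\geqslant\Bigl(\sum\sqrt{y_j}\Bigr)^2\geqslant\sum y_j.
\]
Choose as the root the midpoint of an optical diameter if
$\Sigma=\Gamma$, and $\gamma_1$ otherwise. Then $r\leqslant T_0/2$, and
each branch at the root contains at most $m-1$ boundary vertices.

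At every interior vertex other than the root,
$\rho_0\leqslant N(\rho_1,\ldots,\rho_n)$. Under \eqref{P}, with
$\beta=1/2$, this is the hypothesis itself. Otherwise $n\geqslant2$ and
$\kappa\leqslant2^{1/\beta}$, so that
$\rho_0\leqslant2^{1/\beta}\min_{j\geqslant1}\rho_j
\leqslant N(\rho_1,\ldots,\rho_n)$.

Let $\Phi=\eta F$, where $F$ is given by \eqref{F} with $t_0=0$. This
function has the junction property, and hence
\[
\Phi_0\leqslant N\bigl((\rho_jU^2)_{j=1}^n\bigr)
+N\bigl((J_j^2)_{j=1}^n\bigr)\leqslant N(\Phi_1,\ldots,\Phi_n).
\]
Let $I(x)\geqslant0$ be the integral of $\Phi'$ over the part of the
tree beyond $x$. The function $S=\Phi+I$ is constant on each edge and
equals $\Phi$ on $\Sigma$. At a vertex,
\[
S_0=\Phi_0+\sum I_j\leqslant N(\Phi_1,\ldots,\Phi_n)+N(I_1,\ldots,I_n)
\leqslant N(S_1,\ldots,S_n).
\]
Thus $S_0^\beta\leqslant\sum S_j^\beta$. By induction, every branch $B$
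at the root satisfies
$\int_B\Phi'\leqslant N((\Phi(\gamma))_{\gamma\in\Gamma\cap B})$.
Proposition \ref{side} now gives
\[
2E(w)\min z\leqslant\int_\Omega\Phi'\,dx\leqslant
e^V\sum_BN\bigl((\|\partial w(\gamma,\cdot)\|^2)_{\gamma\in\Gamma\cap B}\bigr),
\]
with norms in $L_2(-T_0/2,T_0/2)$. For a vector with at most $m-1$
entries, H\"older's inequality yields
\[
N(y)\leqslant(m-1)^\theta\sum y_j,\qquad
N(y)\leqslant(m-1)^{\theta-1}\Bigl(\sum\sqrt{y_j}\Bigr)^2.
\]
Comparison with \eqref{ow} proves Theorem \ref{T2}.

We turn to Theorem \ref{T3}(i). In view of \eqref{one} and the
inequality $C_w\leqslant mC_w^\infty$, it is enough to construct the
eigenfunction. We may take $\Sigma=\Gamma$, since removing $\gamma_1$
does not increase $|\alpha_k|$.

Let $\kappa\leqslant4$. Take a central edge with $n=\lfloor m/2\rfloor$
edges attached at one end and $m-n$ at the other. All edges have
density $1$ and length $1/3$. Put $\phi=\sin3\pi x$ on the central
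edge. On the other edges use the same function multiplied by $\pm1/n$
or $\pm1/(m-n)$, with the signs required by the Kirchhoff condition. By
\eqref{aQ}, this eigenfunction has
\begin{equation}\label{broom}
\lambda_k=9\pi^2,\qquad|\alpha_k|^2\leqslant12/n\leqslant36/m.
\end{equation}

Let $\kappa>4$, so that $2/\kappa=2^{-\theta}$. Fix $\varepsilon>0$ and
$\omega=\pi/(2\varepsilon)$. We construct rooted trees $B_p$, all of
whose edges have optical length $\varepsilon$, and solutions $\psi_p$ of
$\psi''+\omega^2\rho\psi=0$ on them. They will have $\psi_p=1$ and
$\psi_p'=0$ at the root and satisfy the conditions of the operator $A$
at all other vertices.

The tree $B_0$ is one edge of density $1$, and $\psi_0=\cos\omega x$.
The tree $B_{p+1}$ starts with the same edge, its stem, carrying the
same function. At the far end of the stem we attach two edges:
\begin{itemize}
\item an idle boundary edge of density $1$, on which $\psi_{p+1}=0$;
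\item an edge of density $\kappa$, on which
$\psi_{p+1}=-\kappa^{-1/2}\sin(\omega\sqrt\kappa\,x)$.
\end{itemize}
At the far end of the second edge the value is $-\kappa^{-1/2}$ and the
derivative is zero. There we attach two copies of $B_p$, each carrying
$-\kappa^{-1/2}\psi_p$. By induction, $B_p$ has optical height
$(2p+1)\varepsilon$ and $2^{p+1}-1$ boundary vertices besides the root,
and
\[
\sum_\gamma|\psi_p'(\gamma)|^2=\omega^2(2/\kappa)^p=\omega^22^{-p\theta}.
\]

Choose $p\geqslant1$ with $2^{p+2}-2\leqslant m<2^{p+3}-2$, and
$\varepsilon=1/(8p+4)$. Join the roots of two copies of $B_p$ by a
segment of density $1$ and length $1/2$. Together with the two stems it
forms a single edge. As $\omega/2=(2p+1)\pi$, the functions $\psi_p$,
$\cos\omega x$ and $-\psi_p$ fit together into an eigenfunction. Add
idle edges next to an existing one until there are $m$ boundary
vertices. The resulting tree belongs to $\mathcal T(m,\kappa)$. The
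segment alone contributes $\omega^2/2$ to the denominator of $Q$ in
\eqref{aQ}. Since $2^p>m/8$,
\[
|\alpha_k|^2\leqslant8\cdot2^{-p\theta}\leqslant8^{1+\theta}m^{-\theta}.
\]

In part (ii), Theorem \ref{T2} gives
$C_w(T)\leqslant C_w(1)\leqslant(m-1)/2$. For the converse, take the
star of density $1$ with $n=m-1$ edges of length $\varepsilon$ and one
edge of length $1-\varepsilon$. Each edge reaches $\Gamma$ and is
shorter than $1$, so $Q\geqslant1$ on patterns and
$\sigma_0\geqslant1$. Fix $0<\delta<1-T/2$ and a nonzero
$\psi\in C_0^\infty(-\delta,\delta)$, and let
$2\varepsilon<1-T/2-\delta$.

On each short edge put $w=\psi(t+x)-\psi(t-x)$, where $x$ is the
distance from its boundary vertex. On the long edge put
$w=\psi_+(t+y)-\psi_-(t-y)$, where $y$ is the distance from the center
and
\[
\psi_\pm(t)=\frac{n\pm1}2\,\psi(t+\varepsilon)
+\frac{n\mp1}2\,\psi(t-\varepsilon).
\]
Both conditions at the center are satisfied. For $|t|\leqslant T/2$ the
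function $w$ vanishes near the far end of the long edge. On this time
interval, therefore,
$\sum_\gamma\|\partial w(\gamma,\cdot)\|^2=4n\|\psi'\|^2$. At $t=T/2$
only the pulse $\psi_-$ is present, and it lies inside the long edge.
So $E(w)=2\|\psi_-'\|^2\to2n^2\|\psi'\|^2$ as $\varepsilon\to0$. By
\eqref{ow}, $\liminf C_w(T)\geqslant n/2$. Theorem \ref{T3} is proved.

\begin{remark}
Vertices of degree two must be excluded in the first part of Theorem
\ref{T2}. If we omit the idle edges and attach one copy of $B_p$
instead of two, we get the classical quarter-wave mirror. It has $m=2$
and $|\alpha_k|^2\leqslant8\kappa^{-p}$, for any $\kappa>1$ and any $p$.
\end{remark}

\section{Proof of Theorem \ref{T4}.}

Inequality \eqref{trans} is a form of Miller's transmutation theorem
\cite{M}. We give a short proof because the constant must be
independent of the tree. Let
\[
g(\xi)=\prod_{j\geqslant1}\frac{\sin\varepsilon_j\xi}{\varepsilon_j\xi},
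\qquad\varepsilon_j=\tfrac18\,j^{-4/3}.
\]
This is an even entire function of exponential type at most
$\sum\varepsilon_j\leqslant1/2$, and $g(iy)\geqslant1$ for real $y$. For
real $\xi$ all factors are at most $1$ in modulus, and at least
$\lfloor(|\xi|/16)^{3/4}\rfloor$ of them are at most $1/2$. Hence
$g_b(\xi)=|g(\xi)|e^{\sqrt{b|\xi|}}$ belongs to
$L_1(\mathbb R)\cap L_2(\mathbb R)$ for every $b\geqslant0$. We set
\begin{equation}\label{M}
M(b)=\max\Bigl\{\frac{\|g_b\|_{L_1}^2}{\pi\|g\|_{L_2}^2},\
\frac{\|g_b\|_{L_2}^2}{2\pi}\Bigr\}.
\end{equation}
By the Paley--Wiener theorem, an entire function $H\in L_2(\mathbb R)$
of exponential type at most $\tau/2$ has the form
\begin{equation}\label{PW}
H(\xi)=\int_{-\tau/2}^{\tau/2}K(t)e^{i\xi t}dt,\qquad
2\pi\|K\|^2=\|H\|^2.
\end{equation}

Let $y(t)=\sum c_k\alpha_ke^{i\lambda_kt}$ be a finite sum, considered
on $|t|<\tau/2$, and let
$Y(\xi)=(2\pi)^{-1}\int_{-\tau/2}^{\tau/2}y(t)e^{-i\xi t}dt$. For
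$\lambda>0$ and $|t'|\leqslant T/2$ put
\[
H(\xi)=g(\tau(\xi-\lambda))\cos(t'\sqrt\xi).
\]
This function is entire, of type at most $\tau/2$. For $\xi<0$ we have
$|\xi|\leqslant|\xi-\lambda|$. So on the whole real line
$|H(\xi)|\leqslant g_b(\tau(\xi-\lambda))$ with $b=T^2/\tau$. By
\eqref{PW} and Parseval's identity,
\[
\sum c_k\,g(\tau(\lambda_k-\lambda))\,\alpha_k\cos\omega_kt'
=\int Ky\,dt=\int HY\,d\xi.
\]
The left side is the boundary derivative of a wave \eqref{w} at time
$t'$. Hence \eqref{ow} gives
\[
\sum|c_k|^2g(\tau(\lambda_k-\lambda))^2\leqslant
TC_w(T)\Bigl(\int g_b(\tau(\xi-\lambda))\,|Y(\xi)|\,d\xi\Bigr)^2.
\]
We integrate over $\lambda>0$, using $\lambda_k>0$ on the left and
Young's inequality on the right:
\[
\frac{\|g\|_{L_2}^2}{2\tau}\sum|c_k|^2\leqslant
TC_w(T)\,\frac{\|g_b\|_{L_1}^2}{\tau^2}\,\frac{\|y\|^2}{2\pi}.
\]
By \eqref{os}, this proves \eqref{trans}.

Taking $T=3R$ and using Theorem \ref{T1}, we get the upper bound in
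terms of $\mu$. The lower bound follows from \eqref{one} and
Proposition \ref{eig}. On $\mathcal T(m,\kappa)$ we have
$T_0\leqslant2$, so Theorem \ref{T2} gives
$\tau C_s(\tau)\leqslant M(4/\tau)(m-1)^\theta$. On the tree of Theorem
\ref{T3}(i), $\tau C_s(\tau)\geqslant8^{-1-\theta}m^\theta$ by
\eqref{one}. This completes the proof.

\section{Proof of Theorem \ref{T5}.}

Here we bypass the wave equation and solve the heat equation sidewise.
On an interval, controllability for rough coefficients is due to
Alessandrini and Escauriaza \cite{AE}, and sidewise solutions were used
for it by Martin, Rosier and Rouchon \cite{MRR}.

Write $\gamma\succ x$ if $x$ lies on the path from the root to
$\gamma\in\Gamma\setminus\{\zeta\}$. For the density $1$ we have
$\mu=\sigma=\sigma_0$. Let $s>1/\sigma_0$, and take the root that
Proposition \ref{mult} provides for this density. Proposition
\ref{key}, with $U=0$, gives for all numbers $b_\gamma\geqslant0$
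\begin{equation}\label{hardy}
\int_\Omega\Bigl(\sum_{\gamma\succ x}b_\gamma\Bigr)^2dx
\leqslant s\sum_{\gamma\in\Gamma\setminus\{\zeta\}}b_\gamma^2.
\end{equation}

We return to the density $\rho$. For $\lambda\in\mathbb C$ define
$\psi_\gamma(x,\lambda)$ on the path from $\gamma$ to the root as
follows. It solves $\psi''+\lambda\rho\psi=0$ on each edge, with
$\psi(\gamma)=0$ and $\psi'(\gamma)=1$. On passing a vertex of degree
$n+1$ toward the root, we keep $\psi'$ and divide $\psi$ by $n$.
Induction from the boundary, using the vertex conditions, shows that
\begin{equation}\label{rep}
\phi_k(x)=\sum_{\gamma\succ x}\partial\phi_k(\gamma)\,\psi_\gamma(x,\lambda_k).
\end{equation}
The function $\psi_\gamma'(x,\lambda)$ is entire in $\lambda$. Let
$\nu=(|\lambda|\max\rho)^{1/2}$. The quantity $|\psi'|+\nu|\psi|$ grows
along an edge at exponential rate at most $\nu$ and does not increase
at a vertex. Hence $|\psi_\gamma'(x,\lambda)|\leqslant e^{D\nu}$.

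It follows that $H(\xi)=g(\tau\xi)\,\psi_\gamma'(x,-i\xi)$ has type at
most $\tau/2$, and that $|H(\xi)|\leqslant g_b(\tau\xi)$ on the real
line, with $b=D^2\max\rho/\tau$. Putting $\xi=i\lambda$ in \eqref{PW},
we find
\[
g(i\tau\lambda)\,\psi_\gamma'(x,\lambda)
=\int_{-\tau/2}^{\tau/2}K_{\gamma,x}(t)e^{-\lambda t}dt,\qquad
\|K_{\gamma,x}\|^2\leqslant\frac{M(b)}\tau.
\]
Given a finite sum $y(t)=\sum c_k\alpha_ke^{-\lambda_kt}$, let
\[
\varphi=\sum c_ke^{-\lambda_k\tau/2}g(i\tau\lambda_k)\,\omega_k^{-1}\phi_k.
\]
By \eqref{rep},
\[
\varphi'(x)=\sum_{\gamma\succ x}\int_{-\tau/2}^{\tau/2}
K_{\gamma,x}(t)\,y_\gamma(t+\tau/2)\,dt.
\]
Since $g(i\tau\lambda_k)\geqslant1$, the Cauchy--Schwarz inequality and
\eqref{hardy} give
\[
\sum|c_k|^2e^{-2\lambda_k\tau}\leqslant\int_\Omega|\varphi'|^2dx
\leqslant\frac{sM(b)}\tau\int_0^\tau|y|^2dt.
\]
By \eqref{oh}, letting $s\to1/\sigma_0$ proves the first inequality in
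\eqref{heat}.

For the second, root the tree at $\gamma_1$. A nodal pattern for the
density $1$ satisfies $a(x)\leqslant\sum_{\gamma\succ x}a(\gamma)$.
Hence $a(x)^2\leqslant(m-1)\sum_{\gamma\succ x}a(\gamma)^2$, and
integration gives $1/Q(a)\leqslant(m-1)D$.

On $\mathcal T(m,\kappa)$ we have $D\leqslant1$, so
$\tau C_h(\tau)\leqslant M(\kappa/\tau)(m-1)$. The tree used for
\eqref{broom} lies in $\mathcal T(m,\kappa)$ for every $\kappa$, and on
it $\tau C_h(\tau)\geqslant e^{-18\pi^2\tau}m/36$ by \eqref{one}.
Theorem \ref{T5} is proved.

\end{document}
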